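\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}

\title{Bypass the Firing Neurons: Exact Neural Network Training\\ in Square-Root-of-Width Time per Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One iteration of gradient descent on a two-layer ReLU network with $m$ neurons and $n$ data points in $\R^d$ takes $\Theta(mnd)$ time when it is computed directly. For over-parameterized networks with a shifted ReLU, Alman, Liang, Song, Zhang and Zhuo [NeurIPS 2023] lowered this to $\wt O(m^{4/5}n^2d)$ after $O(mnd)$ preprocessing. Their algorithm and its relatives visit every neuron that fires.

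We show that most of these visits can be avoided. With the same network and the same preprocessing time, we compute the exact gradient descent trajectory in $O(\kappa n^3\sqrt{m\log m})$ worst-case time per iteration, where $\kappa\le 64n^2/\delta$ for $\delta$-separated data. This saves a factor of at least $nd$ at every width for which the earlier convergence guarantee holds, and it lowers the exponent of $m$ from $4/5$ to $1/2$. The weights are stored implicitly, and any weight vector can be read in $O(nd)$ time. The method also applies to the unshifted and leaky ReLU. We further prove, with no complexity assumption, that the exponent $1/2$ is optimal for algorithms that keep the sets of firing neurons explicitly, even in an amortized sense and with arbitrarily small step sizes.
\end{abstract}

\section{Introduction}\label{sec:intro}

The convergence guarantees known for neural network training mostly require very wide networks, and width makes each iteration expensive. With $m$ neurons and $n$ data points in $\R^d$, a forward pass alone computes $mn$ inner products of length $d$.

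Song, Yang and Zhang~\cite{syz21} obtained a cost per iteration sublinear in $m$ by shifting the ReLU threshold to $b=\sqrt{0.4\log m}$. Only $O(m^{4/5})$ neurons then fire on each data point, and a geometric data structure finds them. Alman, Liang, Song, Zhang and Zhuo~\cite{alszz23} removed the exponential dependence on $d$ from the preprocessing. Their correlation trees are built in $O(mnd)$ time and give $\wt O(m^{4/5}n^2d)$ expected time per iteration. Both algorithms evaluate and update each firing neuron, so no better search structure can reduce their exponent $4/5$. This leads to the following question.

\begin{center}
{\it Can gradient descent be carried out exactly without visiting all the firing neurons,\\ and how few neurons can an iteration visit?}
\end{center}

The answer determines whether sparse activation is needed for sublinear training at all. For the ordinary ReLU, half of the neurons fire on each input, and the methods above give no asymptotic speedup.

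\subsection{Our Result: An Upper Bound}

We show that about $\sqrt m$ neurons per iteration suffice. Let $p$ be the probability that a neuron fires on a given data point at initialization. Let $\lambda$ be the least eigenvalue of the neural tangent kernel, and put $\kappa=p/\lambda$. For $\delta$-separated data, $\kappa\le64n^2/\delta$ at every width and threshold (Lemma~\ref{lem:sep}).

\begin{theorem}[Main result, informal version of Theorem~\ref{thm:gd} and Corollary~\ref{cor:main}]\label{thm:main}
Let $b=\sqrt{0.4\log m}$ and $m=\wt\Omega((n\kappa)^{20/3})$. There is a deterministic data structure, built from the data points and the initial weights in $O(mnd)$ time and $O(mn+md+nd)$ space, with the following guarantee. With high probability over the initialization, for all labels in $[-1,1]^n$, it performs every iteration of gradient descent exactly in worst-case time
\begin{align*}
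O\big(\kappa n^3\sqrt{m\log m}\big),
\end{align*}
and the training loss tends to zero at a linear rate. Each iteration returns the predictions and all changes to the fire sets. Any current weight vector can be read in $O(nd)$ time.
\end{theorem}

\begin{remark}
The factor $\kappa n^3$ never cancels the gain over the $\wt O(m^{4/5}n^2d)$ bound of~\cite[Theorem 1.1]{alszz23}. At every width allowed above, our bound is $O(m^{4/5}n)$. The convergence analysis of~\cite{syz21}, on which~\cite{alszz23} relies, needs $m=\wt\Omega(\lambda^{-4}n^4)$, that is, $m=\wt\Omega((n\kappa)^{20})$. At those widths our entire bound is $\wt O(m^{13/20})$.

One difference is that we store the weights implicitly. This is necessary, since each iteration changes about $mp$ or more of them. Writing all of them out at the end costs $O(mnd)$, as preprocessing does.
\end{remark}

As a consequence, a complete run of gradient descent down to loss $\exp(-m^{1/20})$ takes $O(mnd)$ time in total (Corollary~\ref{cor:main}). The $\sqrt m$ bound also holds for the unshifted ReLU, for the leaky ReLU (Remark~\ref{rem:leaky}), and for the Gauss--Newton method (Theorem~\ref{thm:gn}). If we may depart from the gradient descent trajectory by freezing $\wt O(\kappa n^2\sqrt m)$ neurons, then $O(n^2)$ time per iteration suffices (Theorem~\ref{thm:frozen}).

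The reason for the speedup is that a neuron acts linearly on a data point as long as it stays on one side of the threshold. The combined effect of all such pairs is given exactly by one $n\times n$ matrix. Only the pairs that \emph{flip}, meaning that they cross the threshold, need individual treatment. We therefore solve the following problem, in which one update may move all the neurons.

\begin{definition}[Dynamic Detection of Flipping Neurons]\label{def:problem}
Given unit vectors $x_1,\dots,x_n\in\R^d$, weights $w_1,\dots,w_m\in\R^d$, signs $a\in\{\pm1\}^m$ and a threshold $b$, support the following operations.
\begin{itemize}
\item \textsc{Update}$(v\in\R^n)$: add $\frac{a_r}{\sqrt m}\sum_{j}v_jx_j\mathbf 1_{\langle w_r,x_j\rangle\ge b}$ to every $w_r$. Report the pairs $(r,i)$ for which $\mathbf 1_{\langle w_r,x_i\rangle\ge b}$ changed.
\item \textsc{Query}$()$: return the predictions of the network on $x_1,\dots,x_n$.
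\item \textsc{Weight}$(r)$: return $w_r$.
\end{itemize}
\end{definition}

\paragraph{Preprocessing}
We compute the initial predictions and the kernel matrix of the finite network. We also record the \emph{band} $B$ of pairs $(r,i)$ with $|\langle w_r,x_i\rangle-b|\le R$. Here $R$ bounds the distance that a neuron travels during training. Up to factors of $n$, $\kappa$ and $\log m$, we have $R\approx1/(p\sqrt m)$, and the Gaussian density at $b$ is about $p$. The two factors of $p$ cancel, so $|B|\approx\sqrt m$ for every threshold.

\paragraph{Update}
We advance the predictions by one product with the kernel matrix, and we advance the inner products in $B$. For each pair that flipped, we correct one prediction and one row and column of the matrix. The cost is $O(n^2+n|B|)$.

\paragraph{Query}
The predictions are stored. A weight vector is its initial value plus a linear combination of the data points, and we keep enough running sums to recover the coefficients.

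\subsection{Our Result: A Lower Bound}

One might expect each pair in the band to flip only a few times. A long run with small steps would then have few flips per iteration. We show that this is false.

\begin{theorem}[Lower bound, informal version of Theorem~\ref{thm:lower}]\label{thm:lower_informal}
Let $b=\sqrt{0.4\log m}$. There are data sets with $\kappa=O(\log m)$ on which, with high probability, every run of gradient descent that reduces the loss by a factor of $100$ has on average $\Omega(n\sqrt{m/\log m})$ flips per iteration. This holds however long the run is and however small the step size is.
\end{theorem}

Thus the exponent $1/2$ is optimal for Definition~\ref{def:problem}, and for every implementation of gradient descent that keeps explicit fire sets. This class contains the algorithms of~\cite{syz21,alszz23}. The theorem does not cover algorithms that compute the predictions without identifying the flips.

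The lower bound in~\cite{alszz23} concerns worst-case updates and assumes \textsf{SETH} or the Orthogonal Vectors Conjecture. Ours concerns the actual trajectory from a Gaussian initialization and is unconditional. In particular, it is unaffected by the refutations of \textsf{SETH} and related conjectures announced in October 2026 (see the account in~\cite{c26}).

\subsection{Related Work}

\paragraph{Sublinear cost per iteration.}
Besides~\cite{syz21,alszz23}, the closest work is by Deng, Hu, Song, Weinstein and Zhuo~\cite{dhswz22}. They implement the Gauss--Newton method of~\cite{bpsw21} in amortized time $\wt O(m^{1-\alpha}nd+n^3)$ for a constant $\alpha>0$. Their algorithm also visits every firing neuron. Since they assume $m=\Omega(\lambda^{-4}n^4)$, and $\lambda\le p$, there are $\Omega(m^{3/4})$ such neurons per data point for any choice of threshold. Searching for the firing neurons has also been used for stochastic gradient descent~\cite{qsy23} and adversarial training~\cite{gqsw24}. Implicitly stored weights appear in the multi-layer algorithm of~\cite{szz21}.

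\paragraph{Convergence via over-parameterization.}
Our convergence proof follows the neural tangent kernel method~\cite{jgh18,dzps19}. Du, Zhai, P\'oczos and Singh~\cite{dzps19} split a step into a kernel term and a term from the few neurons near the threshold, and they bound the second as an error. We compute both terms exactly and use the split as an algorithm. Yang, Jiang, Zhang, Liang and Wang~\cite{yjzlw23} showed that the flip probability scales with the Gaussian density at the threshold, and that sparse networks allow larger steps. Our width condition has essentially the same form as theirs. Their model has trainable biases, so we prove the version that we need.

\paragraph{Stable neurons and neighbor lists.}
Neurons whose state is constant over an input domain are merged in exact network compression~\cite{sykr21}. Gradient descent with a fixed activation pattern is used as a proof tool in~\cite{hs22}. Listing the pairs near a cutoff, and trusting the list until the total displacement exceeds a margin, is the idea of Verlet's neighbor lists~\cite{v67}. The repeated flips in our lower bound are a discrete form of sliding along a discontinuity~\cite{f88}.

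\paragraph{Roadmap}
Section~\ref{sec:prelim} sets up the problem and Section~\ref{sec:ds} describes the data structure. Section~\ref{sec:time} gives the training algorithms and their running times. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusion} lists open questions. The remaining proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic Notation.}
We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix. Logarithms are natural, and $\wt O$ and $\wt\Omega$ hide powers of $\log m$. The letter $g$ denotes a standard Gaussian, $\phi$ is its density, and $p:=\Pr[g\ge b]$. As in~\cite{alszz23}, running times count arithmetic operations and comparisons on real numbers.

\paragraph{Problem Formulation}
The data are unit vectors $x_1,\dots,x_n\in\R^d$ with labels $y\in[-1,1]^n$. Their Gram matrix is $G_{ij}=\langle x_i,x_j\rangle$.

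\begin{definition}[Prediction function and loss function]
For $b\ge0$ and $\sigma_b(z)=\max\{z-b,0\}$, let
\begin{align*}
f(W,x,a)=\frac1{\sqrt m}\sum_{r=1}^ma_r\sigma_b(\langle w_r,x\rangle),\qquad L(W)=\frac12\sum_{i=1}^n(f(W,x_i,a)-y_i)^2 .
\end{align*}
The initial weights $w_r(0)\sim\N(0,I_d)$ and the uniform signs $a_r\in\{\pm1\}$ are independent. Only $W$ is trained.
\end{definition}

At time $t$ we write
\begin{align*}
z_{r,i}(t)=\langle w_r(t),x_i\rangle-b,\quad s_{r,i}(t)=\mathbf 1_{z_{r,i}(t)\ge0},\quad u_i(t)=f(W(t),x_i,a),\quad e(t)=y-u(t).
\end{align*}
We consider updates of the form
\begin{align}\label{eq:update}
w_r(t+1)=w_r(t)+\frac{a_r}{\sqrt m}\sum_{j=1}^ns_{r,j}(t)v_j(t)x_j ,\qquad v(t)\in\R^n .
\end{align}
Gradient descent with step size $\eta$ is the case $v(t)=\eta e(t)$. Taking the inner product with $x_i$ gives
\begin{align}\label{eq:z}
z_{r,i}(t+1)=z_{r,i}(t)+\frac{a_r}{\sqrt m}\sum_{j=1}^nG_{ij}s_{r,j}(t)v_j(t).
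\end{align}

\begin{definition}[Kernel matrices]
Let $H_{ij}(t)=\frac1mG_{ij}\sum_{r=1}^ms_{r,i}(t)s_{r,j}(t)$ and $H^\infty=\E[H(0)]$. We assume that a number $\lambda$ with $0<\lambda\le\lambda_{\min}(H^\infty)$ is given, and we put $\kappa=p/\lambda$.
\end{definition}

The diagonal entries of $H^\infty$ equal $p$. Hence $\kappa\ge1$, and the eigenvalues of $H^\infty$ lie in $[\lambda,np]$. The next lemma supplies a valid $\lambda$. It adapts the separation bounds of~\cite{os20,syz21}.

\begin{lemma}[Separated data]\label{lem:sep}
Let $n\ge2$ and $\delta=\min_{i\ne j}\min\{\|x_i-x_j\|,\|x_i+x_j\|\}>0$. Then $\lambda_{\min}(H^\infty)\ge p\delta/(64n^2)$ for every $b\ge0$.
\end{lemma}

\paragraph{Sparsity of flips in the training process}

\begin{definition}[Fire set, flip set and band]
The fire set of $x_i$ at time $t$ is $\{r:s_{r,i}(t)=1\}$. The flip set of iteration $t$ is $F(t)=\{(r,i):s_{r,i}(t+1)\ne s_{r,i}(t)\}$. The band of radius $R$ is $B=\{(r,i):|z_{r,i}(0)|\le R\}$.
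\end{definition}

Fix a failure probability $\rho\in(0,1)$ and set
\begin{align}\label{eq:params}
\Lambda=\log\frac{5n^2}{\rho},\qquad Y=1+2\sqrt{p\Lambda},\qquad R=\frac{2Yn}{\lambda\sqrt m},\qquad K=24Y(1+b)\kappa n\sqrt m .
\end{align}
Our over-parameterization assumption is
\begin{align}\label{eq:width}
p\sqrt m\ \ge\ 600\,(1+b)\,n^2\kappa^2\sqrt\Lambda .
\end{align}
Since $Y\le3\sqrt\Lambda$, it implies
\begin{align}\label{eq:conseq}
mp\ge3\Lambda,\qquad (1+b)R\le1,\qquad nK/m\le\lambda/8 .
\end{align}

\begin{lemma}[Good initialization]\label{lem:good}
Assume~\eqref{eq:width}. With probability at least $1-\rho$, the following hold for all $i,j\in[n]$:
\begin{enumerate}
\item $|u_i(0)|\le2\sqrt{p\Lambda}$;
\item $|H_{ij}(0)-H^\infty_{ij}|\le K/m$;
\item at most $K$ neurons $r$ have $(r,i)\in B$.
\end{enumerate}
\end{lemma}

We call such an initialization \emph{good}. This event does not depend on the labels or the step size. Both lemmas are proved in Appendix~\ref{app:init}.

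\section{Kernel-Band Data Structure}\label{sec:ds}

This section is deterministic, and the radius $R>0$ is arbitrary. For a sequence of updates~\eqref{eq:update}, define
\begin{align*}
D(t)=\sqrt{n/m}\,\sum_{\tau<t}\|v(\tau)\| .
\end{align*}
The data structure rests on the following lemma.

\begin{lemma}[Exact effect of an update]\label{lem:identity}
For all $r$, $i$ and $t$ we have $|z_{r,i}(t+1)-z_{r,i}(t)|\le\sqrt{n/m}\,\|v(t)\|$. If $D(t)\le R$, then $s_{r,i}(t)=s_{r,i}(0)$ for all $(r,i)\notin B$. Moreover,
\begin{align}\label{eq:identity}
u_i(t+1)=u_i(t)+(H(t)v(t))_i+\frac1{\sqrt m}\sum_{r:(r,i)\in F(t)}a_r\,|z_{r,i}(t+1)| .
\end{align}
\end{lemma}

\begin{theorem}[Kernel-band data structure]\label{thm:ds}
Let $k_0=\sum_{r,i}s_{r,i}(0)$. Algorithm~\ref{alg:ds} uses $O(md+nd+n^2+n|B|)$ space and has the following procedures.
\begin{itemize}
\item \textsc{Init}$(X,W(0),a,b,R)$ takes $O((m+n)nd+nk_0)$ time.
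\item \textsc{Update}$(v(t))$ takes $O(n^2+n|B|)$ time. If $D(t+1)\le R$, it performs~\eqref{eq:update} and returns $F(t)$. Otherwise it reports an overflow and changes nothing.
\item \textsc{Query}$()$ returns $u(t)$ in $O(n)$ time. The matrix $H(t)$ is also stored explicitly.
\item \textsc{Weight}$(r)$ returns $w_r(t)$ in $O(nd)$ time.
\end{itemize}
\end{theorem}

The proofs are in Appendix~\ref{app:ds}. A \emph{band neuron} is an index $r$ with $(r,i)\in B$ for some $i$.

\begin{algorithm}[!ht]
\caption{Kernel-band data structure}\label{alg:ds}
\begin{algorithmic}[1]
\Procedure{Init}{$X,W(0),a,b,R$}
\State Store the input, and compute $G$, $u\gets u(0)$ and $H\gets H(0)$
\State For each $(r,i)\in B$, store $z_{r,i}\gets z_{r,i}(0)$ and $c_{r,i}\gets0$
\State For each band neuron $r$, store $s_{r,j}\gets s_{r,j}(0)$ for all $j\in[n]$
\State $q\gets0\in\R^n$, \ $D\gets0$
\EndProcedure
\Procedure{Update}{$v$}
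\State \textbf{if} $D+\sqrt{n/m}\,\|v\|>R$ \textbf{then return} overflow
\State $D\gets D+\sqrt{n/m}\,\|v\|$, \ $q\gets q+v$, \ $u\gets u+Hv$\label{ln:linear}
\For{$(r,i)\in B$}\label{ln:band}
\State $z_{r,i}\gets z_{r,i}+\frac{a_r}{\sqrt m}\sum_jG_{ij}s_{r,j}v_j$, \ $c_{r,i}\gets c_{r,i}+s_{r,i}v_i$
\EndFor
\State $F\gets\{(r,i)\in B:\mathbf 1_{z_{r,i}\ge0}\ne s_{r,i}\}$
\For{$(r,i)\in F$, one at a time}\label{ln:flips}
\State $u_i\gets u_i+a_r|z_{r,i}|/\sqrt m$\label{ln:correct}
\State Subtract the contribution of neuron $r$ from row and column $i$ of $H$
\State $s_{r,i}\gets\mathbf 1_{z_{r,i}\ge0}$
\State Add the new contribution of neuron $r$ to row and column $i$ of $H$
\EndFor
\State \Return $F$
\EndProcedure
\Procedure{Query}{\,}
\State \Return $u$
\EndProcedure
\Procedure{Weight}{$r$}
\State \Return $w_r(0)+\frac{a_r}{\sqrt m}\big(\sum_{i:(r,i)\in B}c_{r,i}x_i+\sum_{i:(r,i)\notin B}\mathbf 1_{\langle w_r(0),x_i\rangle\ge b}\,q_ix_i\big)$
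\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{Running Time of Our Algorithm}\label{sec:time}

We now show that one band, computed before the labels are known, serves for the whole of training. The proofs are in Appendix~\ref{app:train}.

\subsection{Gradient Descent}

\begin{algorithm}[!ht]
\caption{Gradient descent with the kernel-band data structure}\label{alg:train}
\begin{algorithmic}[1]
\State \textsc{Init}$(X,W(0),a,b,R)$, with $R$ as in~\eqref{eq:params}
\For{$t=0,\dots,T-1$}
\State \textsc{Update}$(\eta\,(y-\textsc{Query}()))$
\EndFor
\State \Return \textsc{Weight}$(r)$ for all $r\in[m]$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Gradient descent, any threshold]\label{thm:gd}
Let $b\ge0$ and assume~\eqref{eq:width}. For a good initialization, and hence with probability at least $1-\rho$, the following hold for all $y\in[-1,1]^n$ and all $0<\eta\le1/(np)$.
\begin{enumerate}
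\item Algorithm~\ref{alg:train} never overflows, so it computes the exact gradient descent iterates.
\item For all $t\ge0$ we have $\|e(t)\|\le(1-\eta\lambda/2)^t\,Y\sqrt n$ and
\begin{align}\label{eq:rec}
\|e(t+1)-(I-\eta H^\infty)e(t)\|\le4\eta\,(nK/m)\,\|e(t)\| .
\end{align}
\item Preprocessing takes $O(mnd+mn^2p)$ time, and the space is $O(md+nd+n^2K)$.
\item Every iteration takes $O(n^2K)=O(Y(1+b)\kappa n^3\sqrt m)$ time. Furthermore, $n^2K\le nmp/8$.
\end{enumerate}
\end{theorem}

\begin{corollary}[The network of~\cite{alszz23}]\label{cor:main}
Let $b=\sqrt{0.4\log m}$ and $\rho=1/\poly(m)$. Then~\eqref{eq:width} holds once $m=\wt\Omega((n\kappa)^{20/3})$. Under~\eqref{eq:width} and for a good initialization, preprocessing takes $O(mnd)$ time and each iteration takes $O(\kappa n^3\sqrt{m\log m})$ time, which is $O(m^{4/5}n)$. With $\eta=1/(np)$, Algorithm~\ref{alg:train} outputs explicit weights of loss at most $\epsilon\in(0,1/2)$ in total time
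\begin{align*}
O\big(mnd+\kappa^2n^4\sqrt{m\log m}\,\log(n/\epsilon)\big).
\end{align*}
This is $O(mnd)$ whenever $\epsilon\ge\exp(-m^{1/20})$.
\end{corollary}

\begin{remark}[Expected time]
The algorithm can be made exact for every initialization. If $k_0>2nmp$ or $|B|>nK$, run ordinary gradient descent. After an overflow, read out the weights and do the same. These cases have probability at most $\rho$ and cost $O(mnd)$ per iteration. So for $d\le\poly(m)$ and $\rho=1/(md)$, the bound per iteration also holds in expectation, which is the form stated in~\cite{alszz23}.
\end{remark}

\begin{remark}[Dense activations]\label{rem:leaky}
For $b=0$ and $\rho=1/\poly(m)$, Theorem~\ref{thm:gd} gives $O(\kappa n^3\sqrt{m\log m})$ time per iteration after $O(mn(d+n))$ preprocessing, provided $m=\wt\Omega((n\kappa)^4)$. The same holds for the leaky ReLU $\max\{z,\ell z\}$ with $0\le\ell<1$; see Appendix~\ref{app:leaky}. This is one of the activations raised in the open questions of~\cite{alszz23}.
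\end{remark}

\subsection{Other Training Rules}

Because $H(t)$ is available, the data structure also supports the second-order method of~\cite{bpsw21,dhswz22}.

\begin{theorem}[Gauss--Newton]\label{thm:gn}
Assume~\eqref{eq:width} and a good initialization. The updates $v(t)=H(t)^{-1}e(t)$ are well defined, never overflow, and satisfy $\|e(t+1)\|\le\|e(t)\|/5$. Each takes $O(n^2K)$ time.
\end{theorem}

If the band neurons are never moved, then nothing flips, and the cost per iteration no longer depends on the width.

\begin{theorem}[Gradient descent with a frozen band]\label{thm:frozen}
Assume~\eqref{eq:width} with its right side multiplied by $n$, and a good initialization. Fix the at most $nK$ band neurons, and run gradient descent on $L$ over the other neurons with $0<\eta\le1/(np)$. Then $\|e(t)\|\le(1-\eta\lambda/2)^tY\sqrt n$ for all $t$. After $O(mnd+mn^2p)$ preprocessing, each iteration takes $O(n^2)$ time, and any weight vector can be read in $O(nd)$ time.
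\end{theorem}

\section{Lower Bound for Dynamic Detection of Flipping Neurons}\label{sec:lower}

The hard instance consists of pairs of nearby points with opposite labels. One point of a pair pushes a neuron over the threshold of the other point. As soon as the neuron fires there, it is pushed back.

\begin{definition}[Hard instance]\label{def:hard}
Let $n=d$ be even, and let $\theta\in(0,\pi/2)$ satisfy $\sin\theta=\frac1{2(1+b)}$. In each of $n/2$ mutually orthogonal planes, take two unit vectors at angle $\theta$, with labels $1$ and $-1$.
\end{definition}

\begin{theorem}[Formal version of Theorem~\ref{thm:lower_informal}]\label{thm:lower}
Let $m$ exceed an absolute constant, and let $b=\sqrt{0.4\log m}$ and $n\le m$. The hard instance has $p/\lambda_{\min}(H^\infty)\le8(1+b)^2$. With probability at least $1-1/m$, the following holds for every step size
\begin{align*}
0<\eta\le\frac1{160(1+b)^2p}.
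\end{align*}
The loss of gradient descent tends to zero, and every $T$ with $L(W(T))\le L(W(0))/100$ satisfies
\begin{align*}
\sum_{t<T}|F(t)|=\Omega\big(T\,n\sqrt{m/\log m}\big).
\end{align*}
\end{theorem}

For $n\ge160(1+b)^2$, this range contains every step size allowed in Theorem~\ref{thm:gd}.

\begin{proof}
The matrix $G$ is block diagonal. By~\eqref{eq:z}, the values $z_{r,i}$ and $e_i$ of each pair evolve exactly as if that pair were the whole data set. We analyze one pair $x_1,x_2$, with $y=(1,-1)$, and take a union bound at the end. Until then, the parameters~\eqref{eq:params} refer to this two-point problem, with $\rho=m^{-3}$ and $\lambda=\lambda_{\min}(H^\infty)$.

\paragraph{Step 1: the kernel.}
Put $\gamma=1-\cos\theta$. Then $\frac1{8(1+b)^2}\le\gamma\le\sin^2\theta\le\frac14$. We can write
\begin{align*}
z_{r,2}(0)=z_{r,1}(0)\cos\theta-\gamma b+g_r\sin\theta ,
\end{align*}
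where $g_r$ is a standard Gaussian independent of $z_{r,1}(0)$ and $a_r$. Since $\gamma b\le\frac12\sin\theta$,
\begin{align}\label{eq:second}
g_r\ge1\quad\Longrightarrow\quad z_{r,2}(0)\ge z_{r,1}(0)\cos\theta+\tfrac12\sin\theta .
\end{align}
We have $\Pr[g_r\ge1]>0.15$ and $\cos\theta\ge\sqrt3/2$. So $h:=H^\infty_{12}$ satisfies $p/8\le h\le(1-\gamma)p$. The eigenvectors of $H^\infty$ are $(1,-1)$, with eigenvalue $\lambda=p-h\ge\gamma p$, and $(1,1)$, with eigenvalue $\lambda+2h\le2p$. This proves the eigenvalue claim. The bound on the step size gives
\begin{align}\label{eq:small}
\eta\lambda\le\eta p\le\min\{\gamma/20,\ 1/160\}.
\end{align}

For large $m$, condition~\eqref{eq:width} holds. Assume that the initialization is good. By Theorem~\ref{thm:gd}, the loss tends to zero. Moreover, $R$ and $K/(mp)$ are $\wt O(m^{-3/10})$, and $|u_i(0)|=\wt O(m^{-1/10})$. For large $m$, each of these is smaller than any fixed constant times $\gamma$.

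\paragraph{Step 2: the error keeps its direction.}
Write $e(t)=\alpha_t(1,-1)+\beta_t(1,1)$. We claim that for all $t$,
\begin{align}\label{eq:cone}
|\beta_t|\le\tfrac\gamma4\alpha_t\qquad\text{and}\qquad(1-2\eta\lambda)\alpha_t\le\alpha_{t+1}\le\alpha_t .
\end{align}
Since $u(0)$ is small, $\alpha_0\ge1/2$ and the first inequality holds at $t=0$. Suppose it holds at time $t$. Then $\|e(t)\|\le2\alpha_t$, so the right side of~\eqref{eq:rec} is at most $16\eta(K/m)\alpha_t\le\zeta\alpha_t$, where $\zeta:=\eta\gamma p/32$. Therefore
\begin{align*}
|\alpha_{t+1}-(1-\eta\lambda)\alpha_t|\le\zeta\alpha_t,\qquad|\beta_{t+1}|\le(1-\eta\lambda-2\eta h)\tfrac\gamma4\alpha_t+\zeta\alpha_t .
\end{align*}
As $\zeta\le\eta\lambda$, the first bound gives the second part of~\eqref{eq:cone}. As $2\eta h\cdot\frac\gamma4\ge2\zeta$, the second gives
\begin{align*}
|\beta_{t+1}|\le\tfrac\gamma4(1-\eta\lambda)\alpha_t-\zeta\alpha_t\le\tfrac\gamma4\alpha_{t+1}.
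\end{align*}
This proves the claim. In particular,
\begin{align}\label{eq:half}
\alpha_{t+j}\ge\alpha_t/2\qquad\text{for }0\le j\le1/(4\eta\lambda).
\end{align}

\paragraph{Step 3: many neurons are drawn to the threshold.}
Let $\mu=1/(32p\sqrt m)$, so that $\mu\le R$. Call neuron $r$ \emph{trapped} if
\begin{align*}
a_r=-1,\qquad-\mu\le z_{r,1}(0)<0,\qquad g_r\ge1 .
\end{align*}
By Lemma~\ref{lem:mills}, this has probability at least $\frac12\cdot\mu\phi(b)\cdot0.15\ge\frac{1+b}{1000\sqrt m}$. By Lemma~\ref{lem:chernoff}, at least $(1+b)\sqrt m/2000$ neurons are trapped, except with probability $e^{-\Omega(\sqrt m)}$.

Fix a trapped neuron. By~\eqref{eq:second}, $z_{r,2}(0)\ge\frac12\sin\theta-R>R$. So $(r,2)\notin B$, and $s_{r,2}(t)=1$ for all $t$. Put $\Delta_t=\eta\alpha_t/\sqrt m$. By~\eqref{eq:z} and~\eqref{eq:cone}, iteration $t$ has the following effect.
\begin{itemize}
\item If $z_{r,1}(t)<0$, it increases $z_{r,1}$ by $\frac\eta{\sqrt m}(1-\gamma)(\alpha_t-\beta_t)\in[\Delta_t/2,\ \Delta_t]$.
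\item If $z_{r,1}(t)\ge0$, it decreases $z_{r,1}$ by $\frac\eta{\sqrt m}(\gamma\alpha_t+(2-\gamma)\beta_t)\in[\gamma\Delta_t/2,\ \Delta_t]$.
\end{itemize}
Let $T_0=\lceil1/(4\eta\lambda)\rceil$. By~\eqref{eq:half}, $\alpha_t\ge1/4$ for $t<T_0$. If $(r,1)$ did not flip in the first $T_0$ iterations, then $z_{r,1}$ would increase by at least $T_0\eta/(8\sqrt m)\ge\mu$ and still be negative. This is impossible, so it flips in one of them.

\paragraph{Step 4: trapped neurons keep flipping.}
Let $J=\lfloor5/\gamma\rfloor$. Then $4/\gamma<J\le40(1+b)^2$, and $J\le1/(4\eta\lambda)$ by~\eqref{eq:small}. Suppose $(r,1)\in F(t)$, so that $|z_{r,1}(t+1)|\le\Delta_t$. If there were no flip in iterations $t+1,\dots,t+J$, then by~\eqref{eq:half} each of them would reduce $|z_{r,1}|$ by at least $\gamma\Delta_t/4$. The total reduction would exceed $\Delta_t$, which is impossible. So after its first flip, the pair flips at least once in every $J$ consecutive iterations.

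\paragraph{Step 5: counting.}
With probability at least $1-1/m$, the events above hold for all $n/2$ pairs of points. The loss of one pair is $\alpha_t^2+\beta_t^2$. If $T<1/(\eta\lambda)$, then~\eqref{eq:small} and~\eqref{eq:cone} give $\alpha_T\ge(1-2\eta\lambda)^{1/(\eta\lambda)}\alpha_0\ge\alpha_0/8$ for every pair, and so $L(W(T))\ge L(W(0))/65$.

The $T$ in the statement therefore satisfies $T\ge1/(\eta\lambda)$, which gives $T_0\le T/2$ and $J\le T/4$. Each trapped neuron flips at least $\lfloor(T-T_0)/J\rfloor\ge T/(4J)$ times. Hence
\begin{align*}
\sum_{t<T}|F(t)|\ \ge\ \frac n2\cdot\frac{(1+b)\sqrt m}{2000}\cdot\frac T{160(1+b)^2}\ =\ \Omega\Big(\frac{Tn\sqrt m}{1+b}\Big),
\end{align*}
as claimed.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Exact training of a wide two-layer ReLU network only has to visit the neurons near the threshold. There are about $\sqrt m$ of them, whether activation is sparse or dense. This gives exponent $1/2$ in the width, which cannot be improved while the fire sets are kept explicitly. Three questions remain open.
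\begin{itemize}
\item Can the exact predictions be maintained in $m^{1/2-\Omega(1)}\poly(n,d,\kappa)$ time per iteration without listing the flips, when the labels arrive after preprocessing?
\item What is the right dependence on the data? Our bounds differ by a factor of $\wt O(\kappa n^2)$.
\item Does a similar exact decomposition help for deeper networks, where the inputs of a hidden layer change during training?
\end{itemize}

\appendix
\section*{Appendix}

\paragraph{Roadmap.}
Appendix~\ref{app:prob} states the probability tools. Appendix~\ref{app:init} proves the lemmas of Section~\ref{sec:prelim}. Appendix~\ref{app:ds} analyzes the data structure, and Appendix~\ref{app:train} analyzes the training algorithms.

\section{Probabilities}\label{app:prob}

\begin{lemma}[Chernoff and Bernstein bounds]\label{lem:chernoff}
Let $S$ be a sum of independent random variables with values in $[0,1]$, and let $M>0$.
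\begin{itemize}
\item If $\E[S]\le M$ and $0<\tau\le M$, then $\Pr[S-\E[S]\ge\tau]$ and $\Pr[S-\E[S]\le-\tau]$ are each at most $e^{-\tau^2/(3M)}$.
\item If $\E[S]\ge M$, then $\Pr[S\le M/2]\le e^{-M/8}$.
\end{itemize}
\end{lemma}

\begin{lemma}[Mills' ratio~\cite{k55}]\label{lem:mills}
For $b\ge0$ we have $\frac2{b+\sqrt{b^2+4}}\le\frac p{\phi(b)}\le\frac2{b+\sqrt{b^2+2}}$. In particular,
\begin{align*}
(1+b)p/2\le\phi(b)\le(1+b)p .
\end{align*}
\end{lemma}

\section{Initialization and Sparsity of Flips}\label{app:init}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Let $v\in\R^n$ be a unit vector, and choose $i$ with $v_i^2\ge1/n$. Put $\Psi(w)=\sum_jv_jx_j\mathbf 1_{\langle w,x_j\rangle\ge b}$. Then $v^\top H^\infty v=\E\|\Psi(w)\|^2$ for $w\sim\N(0,I_d)$. Write $w=gx_i+w'$, where $w'\perp x_i$ is independent of $g$. Let $\tau=\delta/(4n(1+b))$.

For $j\ne i$, the Gaussian $\langle w',x_j\rangle$ has variance $1-G_{ij}^2\ge1-|G_{ij}|\ge\delta^2/2$. Its density is therefore at most $1/(\sqrt\pi\delta)$. So with probability at least $1-2n\tau/(\sqrt\pi\delta)\ge1/2$,
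\begin{align*}
|\langle w'+bx_i,x_j\rangle-b|>\tau\qquad\text{for all }j\ne i .
\end{align*}
For such $w'$ and $0<t\le\tau$, the vectors $\Psi(w'+(b+t)x_i)$ and $\Psi(w'+(b-t)x_i)$ differ by exactly $v_ix_i$. Their squared norms thus sum to at least $1/(2n)$. Also $b\tau+\tau^2/2\le(1+b)\tau\le1/2$, so $\phi(b\pm t)\ge\phi(b)/2$. Integrating over $t\in(0,\tau]$ and using Lemma~\ref{lem:mills} gives
\[
\E\|\Psi(w)\|^2\ge\frac12\cdot\frac1{2n}\cdot\frac{\tau\phi(b)}2\ge\frac{p\delta}{64n^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
\emph{Part 1.} Conditioned on $g\ge b$, the variable $g-b$ has density proportional to $e^{-bt}\phi(t)$ on $t\ge0$. As $e^{-bt}$ is nonincreasing, this variable is stochastically dominated by $|g|$. Hence for $|\omega|\le1$,
\begin{align}\label{eq:mgf}
\E\big[e^{\omega a_r\sigma_b(g)}\big]=\E[\cosh(\omega\sigma_b(g))]\le1+p(e^{\omega^2/2}-1)\le e^{p\omega^2}.
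\end{align}
Take $\omega=\sqrt{\Lambda/(mp)}$, which is at most $1$ by~\eqref{eq:conseq}. Markov's inequality and symmetry give
\begin{align*}
\Pr\big[|u_i(0)|>2\sqrt{p\Lambda}\big]\le2\exp\big(mp\omega^2-2\omega\sqrt{mp\Lambda}\big)=2e^{-\Lambda}.
\end{align*}

\emph{Part 2.} The sum $\sum_rs_{r,i}(0)s_{r,j}(0)$ has mean at most $mp$. Apply Lemma~\ref{lem:chernoff} with $M=mp$ and $\tau=\sqrt{3mp\Lambda}\le M$. The sum is within $\tau$ of its mean except with probability $2e^{-\Lambda}$. The claim follows because $|G_{ij}|\le1$ and $K\ge24Y\sqrt m\ge48\sqrt{mp\Lambda}\ge\tau$.

\emph{Part 3.} For $|t|\le R$ we have $\phi(b+t)\le\phi(b)e^{bR}\le3\phi(b)$, by~\eqref{eq:conseq}. By Lemma~\ref{lem:mills}, the expected number of $r$ with $(r,i)\in B$ is at most $6R(1+b)pm=K/2$. By Lemma~\ref{lem:chernoff}, this number exceeds $K$ with probability at most $e^{-K/6}\le e^{-\Lambda}$.

The total failure probability is at most $(2n+2n^2+n)e^{-\Lambda}\le\rho$.
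\end{proof}

\section{Analysis of the Kernel-Band Data Structure}\label{app:ds}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
The first claim follows from~\eqref{eq:z}, since $\sum_j|G_{ij}v_j|\le\sqrt n\|v\|$. Summing over iterations gives $|z_{r,i}(t)-z_{r,i}(0)|\le D(t)$. If $D(t)\le R<|z_{r,i}(0)|$, the sign of $z_{r,i}$ has not changed. This is the second claim.

For the third, write $s,z$ for the values of a pair at time $t$, and $s',z'$ for its values at time $t+1$. The activation changes from $sz$ to
\begin{align*}
s'z'=sz+s(z'-z)+(s'-s)z' .
\end{align*}
Multiply by $a_r/\sqrt m$ and sum over $r$. The first term gives $u_i(t)$. By~\eqref{eq:z} and $a_r^2=1$, the second gives $(H(t)v(t))_i$. The third vanishes unless the pair flips. In that case either $s'-s=1$ and $z'\ge0$, or $s'-s=-1$ and $z'<0$, so $(s'-s)z'=|z'|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ds}]
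\emph{Correctness.} We claim that after $t$ successful updates, the stored $u$, $H$, $D$, $z_{r,i}$ and $s_{r,j}$ equal their true values at time $t$, and that
\begin{align*}
q=\sum_{\tau<t}v(\tau),\qquad c_{r,i}=\sum_{\tau<t}s_{r,i}(\tau)v_i(\tau)\quad\text{for }(r,i)\in B .
\end{align*}
This holds after \textsc{Init}. Suppose it holds at time $t$ and that $D(t+1)\le R$.

Line~\ref{ln:linear} and the loop at line~\ref{ln:band} run before $H$ or any $s_{r,j}$ is changed. So they compute the new $D$, $q$, $z_{r,i}$ and $c_{r,i}$ correctly. By Lemma~\ref{lem:identity}, $F(t)\subseteq B$, and therefore $F=F(t)$. Lines~\ref{ln:linear} and~\ref{ln:correct} together apply~\eqref{eq:identity}.

Neuron $r$ contributes $G_{ij}s_{r,i}s_{r,j}/m$ to $H_{ij}$, so changing $s_{r,i}$ affects only the $2n-1$ entries in row and column $i$. Each pass of the loop at line~\ref{ln:flips} thus keeps $H$ consistent with the current states. When the loop ends, the states and $H$ have their values at time $t+1$. This proves the claim.

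By~\eqref{eq:update}, $w_r(t)-w_r(0)=\frac{a_r}{\sqrt m}\sum_i\big(\sum_{\tau<t}s_{r,i}(\tau)v_i(\tau)\big)x_i$. The inner sum is $c_{r,i}$ for pairs in $B$ and $s_{r,i}(0)q_i$ for all other pairs. So \textsc{Weight} is correct.

\emph{Running time.} \textsc{Init} computes $G$ in $O(n^2d)$ time and then treats the neurons one at a time. For each neuron it computes $n$ inner products in $O(nd)$ time, which give its contribution to $u(0)$ and its band records. If the neuron fires on $k$ points, its contribution to $H(0)$ is added in $O(k^2)\le O(nk)$ time. The total is $O((m+n)nd+nk_0)$.

\textsc{Update} spends $O(n^2)$ time on line~\ref{ln:linear} and $O(n)$ time on each pair in $B$. \textsc{Weight} finds the records of $r$ through an array of $m$ pointers, and then performs $O(n)$ operations on vectors in $\R^d$. Besides the input and this array, we store $O(n^2)$ numbers and $O(n)$ more for each band neuron.
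\end{proof}

\section{More Details of Our Training Algorithms}\label{app:train}

\subsection{Gradient Descent}

\begin{lemma}[One step]\label{lem:step}
For a good initialization and any sequence of updates~\eqref{eq:update}, the following hold.
\begin{enumerate}
\item If $D(t)\le R$, then $\|H(t)-H^\infty\|\le3nK/m$.
\item If $D(t+1)\le R$, then $\|u(t+1)-u(t)-H(t)v(t)\|\le(nK/m)\|v(t)\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:identity}, the product $s_{r,i}s_{r,j}$ can differ from its initial value only if $(r,i)\in B$ or $(r,j)\in B$. There are at most $2K$ such $r$. With Part 2 of Lemma~\ref{lem:good}, every entry of $H(t)-H^\infty$ is at most $3K/m$ in absolute value. Bounding the spectral norm by the Frobenius norm gives the first claim.

If $(r,i)$ flips, then $|z_{r,i}(t+1)|\le|z_{r,i}(t+1)-z_{r,i}(t)|\le\sqrt{n/m}\,\|v(t)\|$. The sum in~\eqref{eq:identity} has at most $K$ terms. So each of the $n$ coordinates of the vector in the second claim is at most $K\sqrt n\|v(t)\|/m$ in absolute value.
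\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
We prove Parts 1 and 2 by induction. Part 1 of Lemma~\ref{lem:good} gives $\|e(0)\|\le Y\sqrt n$. Suppose that $\|e(\tau)\|\le(1-\eta\lambda/2)^\tau Y\sqrt n$ for all $\tau\le t$. Then
\begin{align}\label{eq:budget}
D(t+1)\le\sqrt{n/m}\cdot\eta Y\sqrt n\cdot\frac2{\eta\lambda}=R ,
\end{align}
so iteration $t$ does not overflow. We have
\begin{align*}
e(t+1)-(I-\eta H^\infty)e(t)=\eta(H^\infty-H(t))e(t)-\big(u(t+1)-u(t)-\eta H(t)e(t)\big).
\end{align*}
Lemma~\ref{lem:step} now gives~\eqref{eq:rec}. Since $\eta\le1/(np)$, we have $\|I-\eta H^\infty\|\le1-\eta\lambda$. By~\eqref{eq:conseq}, $4nK/m\le\lambda/2$. Hence $\|e(t+1)\|\le(1-\eta\lambda/2)\|e(t)\|$, which completes the induction.

For Parts 3 and 4, Lemma~\ref{lem:good} and~\eqref{eq:conseq} give $|B|\le nK$ and $k_0=m\sum_iH_{ii}(0)\le n(mp+K)\le2nmp$. Also $n\le m$ and $K\ge n$. Substituting these in Theorem~\ref{thm:ds} gives the stated bounds. Finally, $n^2K\le nm\lambda/8\le nmp/8$ by~\eqref{eq:conseq}.
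\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
By Lemma~\ref{lem:mills}, $p=\Theta(m^{-1/5}/\sqrt{\log m})$ and $p\le m^{-1/5}$. Also $\Lambda=O(\log m)$, so $Y=O(1)$. Condition~\eqref{eq:width} therefore reads $m^{3/10}=\wt\Omega((n\kappa)^2)$. It implies $(1+b)(n\kappa)^2\le m^{3/10}$, and in particular $np\le1$. Theorem~\ref{thm:gd} now gives the preprocessing time and the time per iteration.

For $\eta=1/(np)$ the loss at time $t$ is at most $\frac12Y^2n\,e^{-t/(n\kappa)}$, so $O(n\kappa\log(n/\epsilon))$ iterations suffice. Reading out all the weights takes $O(mnd)$ time. For the last claim,
\begin{align*}
(1+b)\kappa^2n^4\sqrt m\le n\cdot(1+b)(n\kappa)^3\sqrt m\le n\,m^{19/20},
\end{align*}
and $\log(n/\epsilon)=O(m^{1/20})$.
\end{proof}

\subsection{Other Training Rules}

\begin{proof}[Proof of Theorem~\ref{thm:gn}]
Suppose inductively that $\|v(\tau)\|\le\frac8{5\lambda}\|e(\tau)\|$ and $\|e(\tau+1)\|\le\|e(\tau)\|/5$ for all $\tau<t$, and that $D(t)\le R$. By Lemma~\ref{lem:step} and~\eqref{eq:conseq}, $\lambda_{\min}(H(t))\ge5\lambda/8$. So $v(t)$ is well defined and $\|v(t)\|\le\frac8{5\lambda}\|e(t)\|$. Summing the geometric series gives
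\begin{align*}
D(t+1)\le\sqrt{n/m}\cdot\frac8{5\lambda}\cdot\frac54\,Y\sqrt n=R .
\end{align*}
Since $H(t)v(t)=e(t)$, the second part of Lemma~\ref{lem:step} gives $\|e(t+1)\|\le\frac\lambda8\|v(t)\|\le\|e(t)\|/5$. Solving the linear system takes $O(n^3)\le O(n^2K)$ time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frozen}]
The stronger width condition gives $n^2K/m\le\lambda/8$. Let $H'$ be $H(0)$ with the contributions of the band neurons omitted. It is computed in the same way as $H(0)$. Every entry of $H'-H^\infty$ is at most $(n+1)K/m$ in absolute value. Hence $\|H'-H^\infty\|\le\lambda/4$ and $\|I-\eta H'\|\le1-\eta\lambda/2$.

The neurons that are not frozen follow~\eqref{eq:update} with $v(t)=\eta e(t)$. Suppose the error bound holds up to time $t$. By~\eqref{eq:budget}, their values $z_{r,i}$ stay within $R$ of the initial ones up to time $t+1$. None of their pairs is in $B$, so none flips. The computation that proves~\eqref{eq:identity}, summed over these neurons, gives $e(t+1)=(I-\eta H')e(t)$. This completes the induction.

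The algorithm stores $e(t)$ and $q=\eta\sum_{\tau<t}e(\tau)$, and updates them in $O(n^2)$ time. A neuron that is not frozen has weight $w_r(0)+\frac{a_r}{\sqrt m}\sum_is_{r,i}(0)q_ix_i$.
\end{proof}

\subsection{Leaky ReLU}\label{app:leaky}

Let $b=0$ and $\sigma(z)=\max\{z,\ell z\}$. Define $s_{r,i}$ to be $1$ if $z_{r,i}\ge0$ and $\ell$ otherwise, and replace the indicators in Algorithm~\ref{alg:ds} accordingly. Define $H(t)$ and $H^\infty$ from these slopes, and put $p=\E[s_{r,i}(0)^2]=(1+\ell^2)/2\in[1/2,1]$. Three steps of the analysis change.
\begin{enumerate}
\item The last term of~\eqref{eq:identity}, and the correction in line~\ref{ln:correct}, are multiplied by $1-\ell\le1$.
\item The bound $e^{p\omega^2}$ in~\eqref{eq:mgf} follows from $|\sigma(g)|\le|g|$ and $p\ge1/2$.
\item Forming $H(0)$ takes $O(mn^2)=O(mn^2p)$ time.
\end{enumerate}
The rest of the proof of Theorem~\ref{thm:gd} uses only $\sigma(z_{r,i})=s_{r,i}z_{r,i}$, $s_{r,i}\in[0,1]$, $H^\infty_{ii}=p$, $\E[s_{r,i}(0)s_{r,j}(0)]\le p$ and $\phi(0)\le p$. All of these still hold, which proves Remark~\ref{rem:leaky}.

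\end{document}
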